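# Deterministic Massively Parallel Connectivity on Graphs with Strongly Sublinear Separators or an Excluded Induced Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balliu, Latypov, Maus, Olivetti and Uitto [SODA'23] showed that the connected components of a forest can be found in $O(\log D)$ deterministic rounds of low-space MPC with linear global memory, where $D$ is the largest diameter of a component. For general graphs, the deterministic algorithm of Coy and Czumaj [STOC'22] takes $O(\log D+\log\log n)$ rounds.

We extend the $O(\log D)$ bound from forests to every graph class with strongly sublinear separators. Such classes may contain clique minors of polynomial size. We also treat classes that need not be sparse: on every class that excludes a fixed *induced* minor, such as chordal graphs or string graphs, we obtain $O(\log D+\log\log\log^* n)$ rounds.

One deterministic algorithm achieves both bounds with $O(n+m)$ words of global memory. It needs no embedding, does not know $D$ or the class, and also computes a rooted spanning forest.

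## 1 Introduction

In the Massively Parallel Computation (MPC) model [KSV10], a graph with $n$ nodes and $m$ edges is spread over machines that exchange messages in synchronous rounds. Local computation is unrestricted. We consider the *low-space* regime, in which a machine stores, sends and receives $O(n^\delta)$ words per round, for a constant $0<\delta<1$. The *global memory* of all machines together is limited to $O(n+m)$ words.

Connected components can be found in this setting in $O(\log D+\log\log_{m/n}n)$ rounds. This was shown with randomness in [BDE+19], building on [ASS+18], and deterministically in [CC22, FGG22]. When $m=O(n)$, the second term is $\Theta(\log\log n)$, and it dominates if the diameter is small. Balliu et al. [BLM+23] removed this term for forests. We show that a much weaker sparsity condition suffices.

> **Connected Components with Small Separators.** On every class with strongly sublinear separators, connected components can be found in $O(\log D)$ deterministic low-space MPC rounds with $O(n+m)$ global memory.

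Examples include all proper minor-closed classes, $k$-planar graphs, and intersection graphs of balls of bounded ply in fixed dimension.

**Graphs with Dense Parts.** Large cliques rule out small separators. They need not help the general algorithms either, since a graph with $O(n)$ edges can contain cliques of many different sizes up to $\sqrt n$. Our second result allows such graphs.

> **Connected Components with an Excluded Induced Minor.** On every class that excludes a fixed induced minor, connected components can be found in $O(\log D+\log\log\log^* n)$ deterministic low-space MPC rounds with $O(n+m)$ global memory.

This covers chordal graphs, graphs without long induced cycles, and string graphs, which include intersection graphs of arbitrary disks, segments or rectangles in the plane.

### 1.1 Our Contributions

Let $\nabla_r(G)$ be the largest edge density of a depth-$r$ minor of $G$ (see Section 2.1).

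**Theorem 1.1 (Connected Components).** *For every $0<\delta<1$ there are a constant $\gamma>0$ and a deterministic low-space MPC algorithm in which every node of the input graph $G$ learns the maximum ID of its component. The algorithm uses $O(n+m)$ words of global memory and is component-stable. It takes*

1. *$O(\log D+\log\log w)$ rounds, if $w\ge2$ and $\nabla_r(G)\le w^{(r+1)^\gamma}$ for all $r\ge0$;*
2. *$O(\log D+\log\log t+\log\log\log^* n)$ rounds, if some graph on $t$ nodes is not an induced minor of $G$;*
3. *$O(\log D+\log\log n)$ rounds on every graph.*

*It does not need to know $D$, $w$ or $t$.*

Forests satisfy part 1 with $w=2$, so the theorem contains the upper bound of [BLM+23, Theorem 1.1]. By Dvořák and Norin [DN16], $\nabla_r$ is bounded by a polynomial in $r$ on every class with strongly sublinear separators. Part 1 therefore applies to these classes with constant $w$. Part 3 is the known general bound.

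**Theorem 1.2 (Rooting).** *A rooted spanning forest of $G$ can be computed deterministically within the round and memory bounds of each part of Theorem 1.1, under the assumption of that part.*

Under the 1 vs. 2 cycles conjecture, deterministic algorithms need $\Omega(\log D)$ rounds on disjoint unions of paths when $D=\Omega(\log n)$ and $D=n^{o(1)}$ [BLM+23]. This bound carries over to every class containing these graphs. We prove no new lower bound. We also leave open whether the dependence on $n$ can be removed from part 2, or for general graphs.

### 1.2 Challenges and Techniques

We first contract the graph to reduce the number of nodes by a factor $2^{\operatorname{poly}(D)}$. This takes $O(\log D)$ rounds, using a truncated form of the level technique of [ASS+18, BDE+19, LTZ20]. We make sure that the contracted sets are connected and shallow, so that the structural assumptions survive. The memory gained still does not pay for one step of graph exponentiation, because degrees can be far larger than any function of $D$.

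**Blocking Several Directions.** In [BLM+23], a node exponentiates in all directions except the heaviest. With cycles, many directions can lead to the same expensive node. We prune the paths stored at each node until they form a tree, and then block the $k$ heaviest directions. An ordering that witnesses a small weak coloring number shows that the other directions are cheap in total. This ordering is never computed.

**Scales.** For part 2 we repeatedly add shortcuts. The shortcuts take us out of the class, so we associate each new node with a connected set of original nodes. We also give it a *scale*. Nodes of scale at least $s$ are rare by a factor polynomial in $s$, while the sets of nodes of scale at most $s$ overlap only polynomially in $s$. We maintain both exponents up to constant factors over all $O(\log D)$ steps. This lets us shorten paths at all scales in $O(1)$ rounds per step.

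### 1.3 Further Related Work

Balanced exponentiation on forests was developed further in [GLM+23]. Ghaffari and Grunau [GG26] prune the $k$ heaviest subtrees during exponentiation to compute low-outdegree orientations, and our blocking rule is related to theirs. Holm and Tětek [HT23] obtain constant-round algorithms for planar graphs, given a drawing and local memory $n^{2/3+\varepsilon}$.

Our squaring operation resembles transitive fraternal augmentation [NO08], and we bound its cost by the argument of Chiba and Nishizeki [CN85]. Sparse graphs with an excluded induced minor are known to have sparse shallow minors and small separators [Dvo18, KL24]. Lemma 5.2 is a quantitative version for overlapping sets. It uses sampling in the style of Clarkson and Shor [CS89], as does [LPS+26] for the same classes.

## 2 Overview, Roadmap and Notation

**Section 3** contracts $G$ to a graph $H$ with few nodes. **Section 4** handles $H$ under the assumption of part 1, and **Section 5** under that of part 2. **Section 6** removes the need to know the parameters and proves both theorems. **Appendix A** covers the MPC implementation.

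### 2.1 Definitions and Notation

Graphs are simple, $N[v]$ is the closed neighborhood of $v$, and $M=n+2m$. Logarithms are binary and are read as at least 1 in round bounds. In the proofs, hidden constants depend only on $\delta$.

The *density* of a graph is $|E|/|V|$. A *depth-$r$ minor* arises from a subgraph by contracting disjoint connected subgraphs of radius at most $r$. An *induced minor* arises by deleting nodes and contracting edges. A class has *strongly sublinear separators* if, for some $C,\varepsilon>0$, every $N$-node subgraph of a member has a balanced separator of size at most $CN^{1-\varepsilon}$.

Sections 3–5 use an integer parameter $\tau=O(\log n)$ and
$$W=2^{2^{8\tau}}.$$
We assume $\tau\ge\tau_0$ for a sufficiently large constant $\tau_0=\tau_0(\delta)$. We also fix $\beta=\delta/16$.

### 2.2 Two Tools

The first tool is the standard derandomized hitting set of [CC22, FGG22]. Appendix A proves it in the form we need.

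**Lemma 2.1 (Hitting sets).** *Consider at most $N$ lists, each with at least $b\ge1$ elements, whose union has at most $N$ elements. A subset of the union that meets every list and has size at most $3N/b^\beta$ can be found in $O(1)$ rounds with linear memory. If $b=2$, size $3N/4$ can be achieved. Polylogarithmically many instances can be solved at once.*

A *descent function* on a graph assigns nonnegative integers to the nodes so that every node with a positive value has a neighbor with a smaller value. To *solve* a graph means to compute a descent function with values $2^{O(\tau)}$ and exactly one zero per component.

A graph $F'$ is *$c$-anchored* in $F$ if each node $x$ of $F'$ has an anchor $\alpha(x)\in V(F)$ such that adjacent nodes have anchors within distance $c$, and every node of $F$ is within distance $c$ of an anchor.

**Lemma 2.2 (Pulling back).** *Let $F'$ be $c$-anchored in $F$, and let $\phi'$ be a descent function on $F'$ with values below $R$. In $O(c)$ rounds with linear memory, we can compute a descent function on $F$ with values below $(c+1)R$ whose zeros are the anchors of the zeros of $\phi'$.*

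*Proof.* With $c$ rounds of Bellman–Ford, compute
$$\phi(v)=\min\{(c+1)\phi'(x)+\operatorname{dist}(v,\alpha(x)) : \operatorname{dist}(v,\alpha(x))\le c\}.$$
The claims on values and zeros are immediate. Suppose $\phi(v)>0$, and let $x$ attain the minimum. If $\alpha(x)=v$, then $\phi'(x)>0$, and a neighbor of $x$ with a smaller value gives a smaller term. Hence $\alpha(x)\ne v$, and the next node on a shortest path from $v$ to $\alpha(x)$ has a smaller value than $v$. ∎

## 3 Preprocessing

**Lemma 3.1 (Shrink).** *In $O(\tau)$ rounds with $O(M)$ memory, we can partition $V(G)$ into rooted subtrees of $G$ of depth $2^{O(\tau)}$. Let $H$ arise by contracting these trees and deleting isolated nodes. If $D\le2^\tau$, then $H$ has at most $n/W$ nodes.*

### 3.1 Shrink: The Algorithm

Let $\Lambda$ be the least integer with $2^{(1+\beta/6)^\Lambda}\ge W$, and put
$$T=\lceil\log_{6/5}2^{\tau+\Lambda}\rceil+1,\qquad d_0=(3T)^{2/\beta},\qquad d_{i+1}=d_i^{1+\beta/6}.$$
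Then $\Lambda\le T=O(\tau)$ and $d_\Lambda\ge W$.

The *image* of a graph under a map $p:V\to V$ has node set $p(V)$, and an edge $p(u)p(v)$ for every edge $uv$ with $p(u)\ne p(v)$. All our maps keep nodes inside their components. Taking images therefore neither merges nor splits components, and it does not increase their diameters.

> **Shrink**
>
> 1. Repeat until at most $n/d_0^3$ nodes are non-isolated. Each non-isolated node $v$ lists itself and one neighbor. Compute a hitting set, let $p(v)$ be a chosen node in the list of $v$, and take the image. Isolated nodes map to themselves.
> 2. Give all non-isolated nodes level 0. Repeat $T$ times:
>    - (a) A node of level $i<\Lambda$ is *crowded* if it has at least $d_i$ neighbors of level $i$. Each other node of level $i<\Lambda$ proposes a *shortcut* between every two of its level-$i$ neighbors.
>    - (b) For all $i<\Lambda$ simultaneously, compute a hitting set for the level-$i$ neighborhoods of the crowded level-$i$ nodes. Raise the chosen nodes to level $i+1$.
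>    - (c) Let $p(v)$ maximize the pair (level, ID) among the nodes within distance 2 of $v$. Then add the shortcuts and take the image under $p$.

By Lemma 2.1, Step 1 has $O(\log T)$ iterations.

### 3.2 Measure of Progress

Consider an edge, and let $i$ be the smaller level of its endpoints. Its *weight* is $2^{-i}$ if $i<\Lambda$, and 0 if $i=\Lambda$. The weight of a walk is the sum over its edges.

**Lemma 3.2.** *Suppose a walk from $x$ to $y$ has at least two edges and weight $\Phi$ before an iteration of Step 2. Afterwards, some walk from $p(x)$ to $p(y)$ has weight at most $5\Phi/6$.*

*Proof.* Taking the image does not increase the weight of any edge. Split the walk into blocks of two or three edges. In a block of positive weight, let $uv$ be a heaviest edge, of weight $2^{-i}$. All nodes of the block have level at least $i$. It suffices to save weight $2^{-i}/2$ in this block.

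If $p(u)$ and $p(v)$ both have level above $i$, the edge $uv$ gives this saving. Otherwise, say $p(u)$ has level $i$. Then no node within distance 2 of $u$ has level above $i$ after (b).

Take an edge of the block next to $uv$, and let $z\in\{u,v\}$ be the node between the two edges. All endpoints of these edges have level exactly $i$. The node $z$ is not crowded, since otherwise one of its neighbors would have been raised. So the two edges can be replaced by one shortcut, or omitted if their outer endpoints coincide. This saves at least $2^{-i}$. ∎

### 3.3 Memory Bounds and Correctness

*Proof of Lemma 3.1.* Let $n_i$ count the nodes that ever have level $i$. Lemma 2.1 gives
$$n_{i+1}\le 3Tn_id_i^{-\beta}\le n_id_i^{-\beta/2},$$
so $n_i\le n/d_i^3$ by induction. The total number of proposed shortcuts is at most $T\sum_{i<\Lambda}n_id_i^2\le T\Lambda n/d_0\le n$. Thus every graph in the sequence has size $O(M)$, whatever $D$ is.

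Suppose $D\le2^\tau$. By Lemma 3.2, after $T-1$ iterations any two nodes of a component are joined by a walk that has at most one edge or has weight at most $2^{-\Lambda}$. In the second case the weight is 0. Hence a node of level below $\Lambda$ is adjacent to all other nodes of its component, and the last iteration maps that component to one node. At most $n_\Lambda\le n/W$ non-isolated nodes remain.

Each graph in the sequence is 6-anchored in its predecessor, with every node as its own anchor. Start with the zero function on the last graph, and pull it back to $G$ by Lemma 2.2. The result has values $2^{O(\tau)}$, and its zeros are the nodes of the last graph. Every other node chooses a neighbor of smaller value as its parent. This defines the trees, and pointer jumping finds their roots in $O(\tau)$ rounds. A root that was isolated in the last graph is the only root in its component. The bound on $|V(H)|$ follows.

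Pulling back needs the intermediate graphs, which we rebuild one at a time. For Step 2 we keep its first graph, all shortcuts, and the composed maps between every two iterations. These maps take $O(T^2n/d_0^3)=O(n)$ words, and they give any intermediate graph in $O(1)$ rounds. For Step 1 we rerun from the start each time, which costs $O(\log^2T)=O(\tau)$ rounds in total. ∎

## 4 Graphs with Sparse Shallow Minors

**Lemma 4.1 (Sparse solver).** *There is a constant $\gamma=\gamma(\delta)>0$ with the following property. Suppose $D\le2^\tau$, $\log w\le2^\tau$, and $\nabla_r(G)\le w^{(r+1)^\gamma}$ for all $r$. Then the graph $H$ of Lemma 3.1 can be solved in $O(\tau)$ rounds with $O(M)$ memory.*

### 4.1 Definitions and Structural Results

Given a linear order on the nodes, $u$ is *weakly $r$-reachable* from $v$ if $u$ is the smallest node on some $v$–$u$ path of length at most $r$. The *weak coloring number* $\operatorname{wcol}_r$ is the least $k$ for which some order makes at most $k$ nodes weakly $r$-reachable from each node. For every graph $F$ and $r\ge2$,
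$$\operatorname{wcol}_r(F)\le(r+\nabla_r(F))^{O(r^2)}.\tag{1}$$
This combines the polynomial bound on $r$-admissibility in [GKR+18] with the inequalities between admissibility and coloring numbers in [Dvo13, KY03].

Put $r=2^\tau$ and $k=2^{2^{5\tau}}$. The trees of Lemma 3.1 have depth $2^{O(\tau)}$. Hence a depth-$r$ minor of $H$ is a depth-$r'$ minor of $G$ with $r'+1\le2^{C\tau}$, for a constant $C=C(\delta)$. Set $\gamma=1/C$. Then $\nabla_r(H)\le w^{2^\tau}\le2^{2^{2\tau}}$, and (1) gives
$$\operatorname{wcol}_r(H)\le 2^{O(2^{4\tau})}\le k.$$
For the analysis, fix an order that witnesses this. Let $R(v)$ be the set of nodes weakly $r$-reachable from $v$.

Paths are directed from their first node to their last, and an *arc* is a directed edge. We compare paths by length, and then lexicographically by their sequences of IDs. The smallest path from $a$ to $b$ is *canonical*. Subpaths of canonical paths are canonical.

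The algorithm marks some arcs as *blocked*. A path is *closed* if all its arcs are blocked, and *open* if its first arc is unblocked. A single node is both. Every path is a closed path followed by an open path.

### 4.2 The Algorithm

For sets of paths, $\mathcal A\circ\mathcal B$ consists of the concatenations that are paths of length at most $r$.

> **BlockedExponentiation**
>
> Let $\mathcal P$ contain all paths of length at most 1. No arc is blocked. Repeat $\tau$ times:
>
> 1. Let $\mathcal C$ be the closed paths in $\mathcal P$, and set $\mathcal Q=\mathcal P\circ\mathcal C$.
> 2. For each pair $(a,z)$, find the smallest $a$–$z$ prefix of a path in $\mathcal Q$. Delete from $\mathcal Q$ every path that has a different $a$–$z$ prefix.
> 3. Let $\omega(b)$ count the paths of $\mathcal P$ starting at $b$. The *load* of an arc is the sum of $\omega(\text{last node})$ over the paths of $\mathcal Q$ beginning with it. Every node blocks its $k$ outgoing arcs of largest load, or all of them if it has fewer. Blocks are permanent.
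> 4. With respect to the new blocks, let $\mathcal O$ be the open paths of positive length in $\mathcal Q$, and let $\mathcal C'$ be the closed paths in $\mathcal P$. Add $\mathcal O\circ\mathcal P$ and $\mathcal C'\circ\mathcal C'\circ\mathcal C'\circ\mathcal C'$ to $\mathcal P$.

### 4.3 Measure of Progress and Correctness

**Lemma 4.2.** *After $i$ iterations, $\mathcal P$ contains every canonical path of length at most $2^i$ that is open or closed.*

*Proof.* This holds for $i=0$. Assume it for $i<\tau$. Split a canonical path $P$ of positive length at most $2^{i+1}$ as $P_1P_2$, where both parts have length at most $2^i$ and $P_1$ has positive length. Using the old blocks, write $P_j=C_jO_j$ with $C_j$ closed and $O_j$ open. All four pieces lie in $\mathcal P$.

If $P$ is closed after the next iteration, the four pieces lie in $\mathcal C'$, so $P$ is added.

If $P$ is open, then $P_1$ was open before, so $P_1\in\mathcal P$. Step 1 produces $P_1C_2$. This path is canonical and therefore survives Step 2. Step 4 appends $O_2$ to it. ∎

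### 4.4 Memory Bounds

**Lemma 4.3.** *After Step 3, the total load of the unblocked arcs is at most $k|\mathcal P|$.*

*Proof.* Fix a node $a$. After Step 2, two paths of $\mathcal Q$ that start at $a$ and share a node agree up to that node. Call an arc leaving $a$ *bad* if some path of $\mathcal Q$ begins with it and visits $R(a)\setminus\{a\}$. Each node of $R(a)\setminus\{a\}$ makes at most one arc bad, so there are fewer than $k$ bad arcs. Since $a$ blocks its $k$ heaviest arcs, its unblocked load is at most the load of the arcs that are not bad.

Consider a path of $\mathcal Q$ from $a$ to $b$ whose first arc is not bad. It contains no node smaller than $a$, because the first such node would lie in $R(a)$. Thus $a\in R(b)$. Moreover, $\mathcal Q$ contains at most one path from $a$ to $b$. The total unblocked load is therefore at most
$$\sum_a\ \sum_{b:\,a\in R(b)}\omega(b)\le k\sum_b\omega(b)=k|\mathcal P|.\qquad∎$$

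*Proof of Lemma 4.1.* Let $N=|V(H)|\le n/W$. Every node has fewer than $k$ smaller neighbors, so initially $N\le|\mathcal P|\le2kN$. A node blocks at most $k\tau\le kr$ arcs in total. Hence at most $K=(kr+1)^r$ closed paths start at any node.

By Lemma 4.3, forming $\mathcal O\circ\mathcal P$ enumerates at most $k|\mathcal P|$ pairs. An iteration therefore generates $O(K^4|\mathcal P|)$ paths. Each takes $O(r^2)$ words together with its prefixes. The memory is at most
$$N\cdot K^{O(\tau)}\le N\cdot k^{O(r^2)}=N\cdot2^{O(2^{7\tau})}\le n.$$

Components of $H$ have diameter at most $r$. By Lemma 4.2, every node has a shortest path to the maximum ID of its component that consists of two stored paths. Two aggregations over $\mathcal P$, preferring larger IDs and then smaller lengths, give every node its distance to that maximum. This distance function solves $H$. ∎

## 5 Graphs with an Excluded Induced Minor

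**Lemma 5.1 (Induced-minor solver).** *Suppose that some graph on $t$ nodes is not an induced minor of $G$, and that $D$, $\log t$ and $\log\log^* n$ are at most $2^\tau$. Then the graph $H$ of Lemma 3.1 can be solved in $O(\tau)$ rounds with $O(M)$ memory.*

We keep these assumptions throughout the section, with $t\ge2$ and $H$ nonempty. In particular, $\log^*n\le W^{1/6}$. Since $H$ is an induced minor of $G$, it excludes the same graph.

### 5.1 Definitions and Structural Results

Two node sets *touch* if they intersect or are joined by an edge. Every node $x$ of every graph we build has a *support* $U_x\subseteq V(H)$. Supports induce connected subgraphs of $H$, and adjacent nodes have touching supports. They are used only in the analysis.

In $H$ itself the supports are singletons. Each later node stands for a *cell*, which is a connected set of constant radius in an earlier graph. Its support is the union of the supports in its cell, and its anchor is the center of the cell. We nest this construction $O(\tau)$ times, so all supports induce subgraphs of radius at most $\rho=2^{O(\tau)}$.

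**Lemma 5.2 (Density).** *Let $F$ be a graph with such supports. Suppose every node of $H$ lies in at most $\kappa$ supports, and every node in a support has degree at most $\kappa$ in $H$. Then every subgraph of $F$ has density $O(\rho\kappa^2t^2)$.*

*Proof.* Subgraphs satisfy the same assumptions, so it suffices to consider $F$. Fix a center $z_x$ of each support. For an edge $e=xy$, choose touching paths $P_{e,x}\subseteq U_x$ and $P_{e,y}\subseteq U_y$ that start at $z_x$ and $z_y$ and have length at most $\rho$. Choose them with minimum total length. If they intersect, minimality forces $z_x=z_y$.

At most $Q=2(\rho+1)(\kappa+1)\kappa$ supports touch these two paths. Sample the nodes of $F$ independently with probability $q=1/(2Q)$. Keep $e=xy$ if $x$ and $y$ are sampled and no other sampled node has a support touching $P_{e,x}\cup P_{e,y}$. Each edge is kept with probability at least $q^2/2$. Let $F'$ be the resulting graph.

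We claim that $F'$ has no $K_{t+1}$ minor. Otherwise, some connected subgraph $F''$ of $F'$ contracts to the excluded graph plus a universal node. For $x\in V(F'')$, let $A_x$ be the union of the paths $P_{e,x}$ over the edges $e$ of $F''$ at $x$. This set is nonempty and connected.

If $x\ne y$ and $P_{e,x}$ touches $P_{f,y}$, the rule for keeping edges forces $e=f=xy$. So $A_x$ and $A_y$ touch exactly when $xy\in E(F'')$. If they intersected, we would have $z_x=z_y$. But $F''$ is connected and has at least three nodes, so one of them, say $x$, has another edge $f$. Then $P_{f,x}$ would meet $U_y$, which is impossible.

The sets $A_x$ are thus disjoint and exhibit $F''$ as an induced minor of $H$. The excluded graph is then an induced minor too, which proves the claim.

Graphs without a $K_{t+1}$ minor have density $O(t\sqrt{\log t})$ [Kos84, Tho84]. Taking expectations gives $q^2|E(F)|/2\le O(t^2)\,q|V(F)|$. ∎

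We now define the invariant. Put $\eta=1/(36(\tau+7))$. For integers $0\le i\le1/\eta$, let
$$a_i=1-i\eta/2\in[1/2,1],\qquad b_i=(2/\beta)(1+2\eta)^i\in[2/\beta,15/\beta].$$

**Definition 5.3 (Age).** Suppose each node of a graph has a support and a *scale*, which is a number at least $W$. The graph has *age $i$* if the following hold for every $s\ge W$.

- **(A1)** At most $M/s^{a_i}$ nodes have scale at least $s$.
- **(A2)** Each node of $H$ lies in at most $s^{b_i}$ supports of nodes of scale at most $s$.
- **(A3)** Each node of $H$ that lies in such a support has degree at most $s^{b_i}$ in $H$.

One unit of age absorbs a factor $s^{\eta/2}$ in (A1). In (A2) and (A3), it absorbs that factor together with multiplying the exponent by $1+\eta$. With scales $\max\{W,\deg(v)\}$, the graph $H$ has age 0.

Finally, we define $\mathsf{Voronoi}(F,Y,c)$ for a node set $Y$ and a constant $c$. Run breadth-first search from $Y$ to depth $c$, and let the search trees be the cells. For each edge of $F$ with an endpoint within distance $c-1$ of $Y$, join the cells of its endpoints, if they differ. The definition gives:

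- **(V)** If a walk of length $\ell\le c$ visits a node within distance $c-\ell$ of $Y$, then all its nodes have cells, and these form a walk of length at most $\ell$.

### 5.2 The Algorithm

We say that $\Gamma'$ *extends* $\Gamma$ if it contains all nodes of $\Gamma$, it is $O(1)$-anchored in $\Gamma$ with these nodes as their own anchors, and each of its nodes is within distance $O(1)$ of one of them. It need not contain the edges of $\Gamma$.

**Lemma 5.4 (Phase).** *Let $\Gamma$ have age $i\le1/\eta-36$. Suppose that either $c=1$ and $|E(\Gamma)|\le M/2$, or $c=124$ and $|E(\Gamma)|\le M/W^{1/6}$. In $O(1)$ rounds with $O(M)$ memory, $\mathsf{Phase}(\Gamma,c)$ computes an extension $\Gamma'$ of age $i+36$ with at most $M/W^{1/6}$ edges. Nodes within distance $c$ in $\Gamma$ are within distance 62 in $\Gamma'$.*

*Proof of Lemma 5.1.* Starting from $H$, run one phase with $c=1$ and then $\tau+6$ phases with $c=124$. The final age is $1/\eta$. By anchoring, a phase does not merge components. It also does not split any or create new ones.

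After the first phase, the largest diameter of a component is $O(2^\tau)$. Every later phase changes it from $d$ to at most $62\lceil d/124\rceil+O(1)\le d/2+O(1)$. The last graph therefore has components of constant diameter, and we solve it by flooding.

All $\tau+7$ phase outputs fit in memory together. Pulling the solution back through them with Lemma 2.2 solves $H$. ∎

### 5.3 A Single Phase

A phase divides the scales into ranges and applies the following lemma to each range. We prove the lemma in Section 5.4.

**Lemma 5.5 (Step).** *Let $W\le S\le Z\le2^{S^2}$. Let $\Gamma$ have age $i<1/\eta$, scales in $[S,Z]$, and degrees at most $Z$. Suppose that either $c=1$, or $c=12$ and $|E(\Gamma)|\le M/S^{1/5}$. In $O(1)$ rounds with $O(|E(\Gamma)|+M/S^{1/6})$ memory, $\mathsf{Step}(\Gamma,c)$ computes an extension $\Gamma'$ of age $i+1$ such that:*

1. *nodes within distance $c$ in $\Gamma$ are, in $\Gamma'$, within distance 3 if $c=1$, and within distance 10 if $c=12$;*
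2. *$\Gamma'$ has at most $M/S^{1/5}$ edges, its scales are at least $S$, and its scales and degrees are at most $Z^{O(1)}$.*

Put $S_0=W$ and $S_{\ell+1}=2^{S_\ell}$. *Tier $\ell$* consists of the nodes with scale in $[S_\ell,S_{\ell+1})$.

> **Phase$(\Gamma,c)$**
>
> 1. Raise the scale of each node to its degree, if that is larger.
> 2. For each nonempty tier $\ell$, let $\Gamma_\ell=\mathsf{Voronoi}(\Gamma[\text{tiers}\le\ell],\text{tier }\ell,c)$. Each cell takes the scale of its center.
> 3. To each $\Gamma_\ell$, with $S=S_\ell$, apply $\mathsf{Step}(\cdot,1)$ once and then $\mathsf{Step}(\cdot,12)$ 33 times.
> 4. Take the disjoint union of the results. Add the nodes of $\Gamma$, and join each to its cell in every $\Gamma_\ell$ in which it has one.

*Proof of Lemma 5.4.*

**Age.** At most $M/s$ nodes have degree at least $s$, so line 1 gives age $i+1$. Raising scales cannot violate (A2) or (A3). The cells of $\Gamma_\ell$ are disjoint, and each center has the largest scale in its cell. Hence $\Gamma_\ell$ also has age $i+1$.

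Nodes in tiers up to $\ell$ have degree below $2^{S_\ell}$. The degrees and scales of $\Gamma_\ell$ are therefore $2^{O(S_\ell)}$. They remain $2^{O(S_\ell)}\le2^{S_\ell^2}$ over the 34 steps, so Lemma 5.5 applies each time. The results have age $i+35$.

Fix $s\ge W$. At most $\log^*s$ tiers have $S_\ell\le s$. The results of the other tiers contribute nothing to (A2) and (A3), and they have at most
$$\sum_{S_\ell>s}M/S_\ell^{a_{i+35}}\le2M/s^{a_{i+35}}$$
nodes. Line 4 thus loses at most a factor $3+\log^*s\le s^{\eta/2}$, which gives age $i+36$.

**Progress.** Take a path of length at most $c$, and let $\ell$ be its highest tier. By (V), the cells of its endpoints are within distance 124 in $\Gamma_\ell$, and hence within 372 after the first step. Each further step changes a distance $d$ to at most $10\lceil d/12\rceil\le5d/6+10$. Since $312\cdot(5/6)^{33}<1$, the final distance is at most 60. Line 4 adds two edges.

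The output is an extension because a phase composes constantly many anchored constructions, and each step stretches distances by a factor of at most 10.

**Memory.** By (A1), scales are at most $M^2$, so there are $O(\log^*n)=O(W^{1/6})$ nonempty tiers. If $c=1$, line 2 uses an edge only in the higher tier of its endpoints. If $c=124$, every tier can have its own copy of $\Gamma$. In both cases lines 2 and 3 use $O(M)$ memory. The number of output edges is at most
$$\sum_\ell M/S_\ell^{1/5}+O(W^{1/6})\cdot M/W^{1/2}\le M/W^{1/6}.\qquad∎$$

### 5.4 A Single Step

The basic operation adds shortcuts and merges nodes of high degree. Shortcuts increase the overlap of supports. Merging makes the nodes responsible for this rarer, so their scales may increase accordingly.

Let $\theta_0=1$ and $\theta_{h+1}=2\theta_h^2$. In a graph $L$, a node $x$ has *class $h$* if $\theta_h\le|N[x]|<\theta_{h+1}$. Order the nodes by degree, breaking ties by ID, and put $N^-[x]=\{u\in N[x]:u\le x\}$.

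> **Square$(L,s)$**
>
> 1. For each class $h$, compute a hitting set for the lists $N[x]$ of its nodes. Each $x$ picks a chosen node $y\in N[x]$ and sets $\pi(x)=(h,y)$.
> 2. The new nodes are the values of $\pi$. The node $(h,y)$ has scale $s\theta_h^\beta$. Its cell consists of the center $y$ and all sets $N^-[x]$ with $\pi(x)=(h,y)$.
> 3. For every $x$, every $u\in N^-[x]$ and every neighbor $v$ of $u$, join $\pi(x)$ and $\pi(v)$, if they differ.

The cells have radius at most 2, and adjacent new nodes have touching cells.

**Lemma 5.6 (Square).** *Let $L$ have $N$ nodes, and let all its subgraphs have density at most $\lambda$, where $\lambda\ge1$.*

1. *Line 3 generates at most $6\lambda^2N$ edges, counting duplicates.*
2. *There are at most $3N/\theta_h^\beta$ cells of class $h$, and each node of $L$ lies in at most $3\theta_h^2$ of them.*
3. *The map $\pi$ does not increase distances, and it maps distance at most 12 to distance at most 8.*

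*Proof.* Line 3 generates $2|E(L)|+\sum_{xu\in E(L)}\min\{\deg x,\deg u\}$ edges. The graph has an orientation with outdegree at most $2\lambda$. Charging each edge to its tail bounds the sum by $2\lambda\sum_x\deg x\le4\lambda^2N$.

The number of cells follows from Lemma 2.1. A node $u$ is the center of at most one cell of class $h$. For any other such cell containing $u$, we have $u\in N^-[x]$ for a node $x$ of class $h$ mapped to it. Then $|N[u]|\le|N[x]|<2\theta_h^2$, which bounds the number of choices of $x$.

Taking $u=x$ in line 3 preserves every edge. In a path $v_0v_1v_2v_3$, assume by symmetry that $v_1<v_2$. Then $\pi(v_0)$ and $\pi(v_2)$ are equal or adjacent. So any three consecutive edges can be replaced by at most two. ∎

Put $s_j=S^{(1+\eta)^j}$ and $A=\lceil2000/\beta^2\rceil$. *Bucket $j$* consists of the nodes with scale in $[s_j,s_{j+1})$.

> **Step$(\Gamma,c)$**
>
> 1. For each nonempty bucket $j$, in parallel:
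>    - (a) Let $F_0=\mathsf{Voronoi}(\Gamma[\text{buckets}\le j],\text{bucket }j,c)$.
>    - (b) For $k=0,\dots,A-1$, let $L_k$ be the subgraph of $F_k$ induced by the nodes of degree below $s_j^{1/8}$. Compute a hitting set $Y$ for the neighborhoods of the other nodes, and let $F_{k+1}=\mathsf{Voronoi}(F_k,Y,c+1)$.
>    - (c) Put $L_A=F_A$, and compute $\mathsf{Square}(L_k,s_j)$ for $k=0,\dots,A$.
> 2. Take the disjoint union of all squared graphs, and add the nodes of $\Gamma$. Whenever the successive Voronoi operations map a node $v$ of $\Gamma$ to a node $x$ of some $L_k$, join $v$ to $\pi(x)$.

*Proof of Lemma 5.5.*

**Degrees and scales.** Trace anchors back to $\Gamma$. Distinct nodes of any $F_k$ have distinct anchors, and adjacent nodes have anchors within constant distance. So all $F_k$ have degree at most $Z^{O(1)}$. The new scales therefore lie in $[S,Z^{O(1)}]$, and there are $O(\log\log Z)=O(\log S)$ classes.

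There are $O(\eta^{-1}\log S)$ buckets. Call the new nodes with the same triple $(j,k,h)$ a *group*. The number $g$ of possible triples is $O(\tau\log^2S)$. Since $\log S\ge2^{8\tau}$,
$$1+3g\le S^{\eta/2}\le S^{1/100}.\tag{2}$$

Every new node $\pi(x)$ is adjacent to the anchor of $x$, and all output edges join nodes whose anchors are within constant distance. Thus $\Gamma'$ extends $\Gamma$. Each node of $\Gamma$ anchors at most $g+1$ nodes, so the output degrees are at most $Z^{O(1)}$.

**Progress.** Take a path of length at most $c$, and let $j$ be its highest bucket. By (V), it maps to a walk of length at most $c$ in $F_0$. For $k<A$, such a walk in $F_k$ either lies in $L_k$ or visits a node with a neighbor in $Y$. In the second case, (V) maps it to $F_{k+1}$. Hence it lies in some $L_k$. Lemma 5.6 and the two edges of line 2 give distance at most $1+2$ for $c=1$, and at most $8+2$ for $c=12$.

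**Age.** Consider the group $(j,k,h)$, whose nodes have scale $\sigma=s_j\theta_h^\beta$. By (A1), $|V(L_k)|\le|V(F_0)|\le M/s_j^{a_i}$. Since $a_i\le1$, Lemma 5.6 bounds the size of the group by
$$3Ms_j^{-a_i}\theta_h^{-\beta}\le3M/\sigma^{a_i}.$$
The nodes of $L_k$ stand for disjoint sets of nodes of $\Gamma$ of scale below $s_{j+1}$. By (A2), Lemma 5.6 and $\beta b_i\ge2$, a node of $H$ lies in at most
$$3\theta_h^2\,s_j^{(1+\eta)b_i}\le3\sigma^{(1+\eta)b_i}$$
supports of the group. By (A3), every node in these supports has degree at most $s_{j+1}^{b_i}\le\sigma^{(1+\eta)b_i}$.

For $s\ge S$, sum over the relevant groups and the old nodes. This gives the bound $(1+3g)M/s^{a_i}$ in (A1), and the bound $(1+3g)s^{(1+\eta)b_i}$ in (A2) and (A3). By (2), these imply the conditions for age $i+1$. For $s<S$, (A1) follows from the case $s=S$, and the other two conditions are vacuous.

**Memory.** We have $|V(F_0)|\le M/s_j^{1/2}$. For $k<A$, Lemma 5.6 applies with $\lambda=s_j^{1/8}$, so squaring $L_k$ generates at most $6M/s_j^{1/4}$ edges.

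For $L_A$, apply Lemma 5.2 with $\kappa=s_{j+1}^{b_i}\le s_j^{30/\beta}$. Since $O(\rho t^2)\le W\le s_j$, we may take $\lambda=s_j^{61/\beta}$. By Lemma 2.1, each iteration of (b) multiplies the number of nodes by at most $3s_j^{-\beta/8}\le s_j^{-\beta/16}$. Hence
$$|V(L_A)|\le M s_j^{-1/2-125/\beta},$$
and squaring $L_A$ generates at most $6M/s_j^{1/2}$ edges.

Line 2 adds at most $gM/S^{1/2}$ edges. By (2), the total is $O(gM/S^{1/4})\le M/S^{1/5}$.

It remains to store the graphs $F_k$, each of which is no larger than $F_0$. If $c=1$, line (a) uses an edge only in the higher bucket of its endpoints. If $c=12$, one copy of $\Gamma$ per bucket takes $O(gM/S^{1/5})=O(M/S^{1/6})$ words in total. ∎

## 6 Connected Components

### 6.1 Proof of Theorem 1.1

As in [BLM+23], we try growing guesses. Both solvers need only the parameter $\tau$.

> **Components$(G)$**
>
> For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$:
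>
> 1. Run Shrink. If $H$ has more than $n/W$ nodes, go to the next guess.
> 2. Run the solvers of Lemmas 4.1 and 5.1. Abort a solver before it exceeds its bound on rounds, memory or output values.
> 3. For each function returned, let every node of $H$ choose a neighbor of smaller value as its parent, if it has one. Find the roots by pointer jumping. Accept if the endpoints of every edge of $H$ have the same root. An empty $H$ is accepted immediately.

A guess takes $O(\tau)$ rounds and $O(M)$ memory. If it is accepted, the parent edges form one spanning tree for each component of $H$, whether or not the assumptions of the lemmas hold. Together with the trees from Shrink, this identifies the components of $G$. One aggregation gives every node the maximum ID of its component. The output depends only on that component, so the algorithm is component-stable in the sense of [BLM+23].

A guess with $2^\tau\ge D$ is accepted in each of the following cases:

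1. under the assumption of part 1, when $\tau\ge\log\log w$, by Lemma 4.1;
2. under the assumption of part 2, when $\tau\ge\max\{\log\log t,\log\log\log^*n\}$, by Lemma 5.1;
3. on any graph, when $W>n$, because $H$ is then empty.

The guesses double, so the total number of rounds is linear in the last guess. This gives the three bounds. ∎

### 6.2 Computing a Rooted Forest

*Proof of Theorem 1.2.* Take the trees from Shrink for the accepted guess. For each parent edge in $H$, add one edge of $G$ between the two corresponding trees. This is a spanning forest of $G$. Both kinds of trees have depth $2^{O(\tau)}$, so its components have diameter $2^{O(\tau)}$.

By [BLM+23, Theorem 1.2], a forest whose components have diameter at most $D'$ can be rooted in $O(\log D')$ deterministic low-space rounds with linear global memory. Applying this costs $O(\tau)$ further rounds. ∎

## Appendix A: MPC Implementation Details

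Sorting, prefix sums, duplicate removal and aggregation by key take $O(1)$ deterministic rounds with linear memory [Goo99, GSZ11]. We store graphs as lists of edges. These primitives then implement images, contractions, the selection of the heaviest arcs, and one step of flooding or pointer jumping, for arbitrary degrees.

They also implement *joins*, which list all pairs of records with equal keys. We count the pairs per key, number them by prefix sums, give each machine an interval of numbers, and fetch the records by sorting. The output size is known before the output is created, so a solver can be aborted in time. Shortcuts and path concatenations are joins.

The solvers run only when $H$ is nonempty and has at most $n/W$ nodes. Then $W\le n$, so a path in Section 4 has $O(\log n)$ nodes and fits on one machine. A scale is stored as a degree or by the indices that define it. New nodes receive fresh IDs by prefix sums.

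*Proof of Lemma 2.1.* Truncate each list to $\lceil b^{2\beta}\rceil$ elements. The input fits in global memory, so $b=O(n^2)$ and a truncated list has $O(n^{\delta/4})$ elements.

Let $q\le1$ be the smallest power of two that is at least $b^{-\beta}$. Sample elements pairwise independently with probability $q$, using a seed of $O(\log n)$ bits. By Chebyshev's inequality, a list is missed with probability at most $1/(qb^{2\beta})\le b^{-\beta}$. The expected number of sampled elements plus missed lists is at most $3N/b^\beta$. For lists of two elements, take $q=1/2$ instead, which gives $N/2+N/4$.

Fix the seed by conditional expectations, in $O(1)$ chunks of $\lfloor(\delta/4)\log n\rfloor$ bits. For each instance and each value of the next chunk, a machine sums the conditional expectations of its own elements and lists. The resulting tables have $n^{\delta/4}\operatorname{polylog}n$ entries and are added along a tree of arity $n^{\delta/4}$. Finally, add one element from every missed list to the sample. ∎
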